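# Data fusion tests for the heterogeneity of treatment effect that remain valid under arbitrary confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial sized for an average effect rarely has the power to show that the effect varies between patients. Borrowing from an observational study puts the type I error at risk, and for the average effect, removing that risk essentially removes the gain. We show that this is not so for the heterogeneity of treatment effect (HTE), and we compute the gain exactly. Call a test *safe* if its asymptotic level holds for every observational distribution. We derive a power bound for all safe tests and construct an integrative test that attains it. For a smooth HTE and a confounding function of lower complexity, $n$ trial patients and $m$ equally informative observational patients are worth $(n^2+2nm)^{1/2}$ randomized patients. The constant is sharp, and the general formula covers covariate shift and heteroscedasticity. With enough observational data, heterogeneity becomes detectable at the rate $n^{-1/2}$ in any dimension. A second exact formula covers confounding that need not be simple and may be much larger than the heterogeneity.

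**Keywords:** confounding function; detection boundary; external data; minimax power; type I error.

## 1 Introduction

Randomization lets a trial establish that a treatment works on average. Showing that it works better for some patients than for others takes far more data, because the analyst does not know where in a large function space to look. If the HTE has smoothness $\gamma$ in $d$ covariates, a trial of $n$ patients can guarantee detection only at size $n^{-2\gamma/(4\gamma+d)}$, against $n^{-1/2}$ for an average effect. Registries and health records contain many more patients, but the heterogeneity seen in them may be due to hidden confounding.

Yang, Liu, Zeng and Wang (2020) describe this bias by a confounding function. Under parametric models for it and for the HTE, they derive the efficient integrative estimator and a condition under which it beats the trial estimator. Their inference about the HTE relies on the confounding model being correct. One would like a gain that does not put validity at risk, but the known results are mostly negative. External data cannot add power under strict error control when a uniformly most powerful test exists (Kopp-Schneider et al., 2020). Confidence intervals for an average effect cannot adapt to an unknown confounding bias (Chen et al., 2021).

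In this paper, we determine how much a confounded study can contribute to the detection of heterogeneity when validity must rest on the trial alone. Assumptions on the confounding function are used only for power. For a smooth HTE, the best safe test behaves like the best test in a trial of size
$$\{(n+m)^2-m^2\}^{1/2}=(n^2+2nm)^{1/2}.$$
Heterogeneity is detected through pairs of similar patients. Of the $(n+m)^2$ pairs, safety costs exactly the $m^2$ that contain no randomized patient. When $m\gg n$, the gain improves the rate of detection and not only a variance.

Our lower bound uses a null hypothesis under which confounding reproduces the observational distribution of the alternative. The resulting likelihood ratio suggests the test: the observational study predicts each trial patient's effect, and the trial checks the prediction. The proofs are collected in the last section. The work draws on three areas.

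*Data Fusion.* Kallus et al. (2018) and Yang et al. (2020) model the bias. Karlsson et al. (2025) and Jung and Yang (2026) reduce the variance of trial-based HTE estimators under arbitrary confounding, and the former report higher power for interaction tests in simulations. Optimal tests for an average effect under a known bound on the bias appear in arXiv:2612.25961. To our knowledge, the detection boundary for heterogeneity under unrestricted null confounding has not been obtained, even up to constants.

*Minimax Testing.* Crump et al. (2008) give nonparametric tests of heterogeneity from one sample. Sharp one-sample detection theory is due to Ermakov (1990) and Ingster (see Ingster and Suslina, 2003). We use Ermakov's extremal spectrum, and our constant has his form when $m=0$. A product of two sample sizes also governs the rates for likelihood-free testing in Gerber and Polyanskiy (2024), which is the closest precedent for our rate. That problem has no confounding function.

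*Tests with a Learned Direction.* Using independent data to direct a test without affecting its level is a known idea (Chernozhukov et al., 2018; Hoff, 2022; Kim and Ramdas, 2024). We find the best use of it for data fusion and prove that no other safe procedure does better.

## 2 Basic setup and safe tests

### 2.1 Notation, two data sources, and the confounding function

Let $X$ be the covariates, $A$ a binary treatment, and $Y=Y(A)$ the outcome. We observe two independent i.i.d. samples: a trial ($S=1$) indexed by $\mathcal A$, of size $n$, and an observational study ($S=0$) indexed by $\mathcal B$, of size $m$. In source $s$, let $F_s$ be the covariate law and let $\pi_a(x,s)$ be the probability of treatment $a$. Let $\mu_a(x,s)$ and $\sigma_a^2(x,s)$ be the conditional mean and variance of $Y$ given $A=a$ and $X=x$.

Throughout, $n,m\to\infty$, and all laws and tuning choices may depend on $n$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, do not. We fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

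**Assumption 1 (Transportability and randomization).** $E[Y(1)-Y(0)\mid X,S]=\tau(X)$. In the trial, $Y(a)$ is independent of $A$ given $X$, and $\pi_a(\cdot,1)$ is known.

This assumption is always in force. The confounding function is
$$\lambda(x)=\mu_1(x,0)-\mu_0(x,0)-\tau(x).$$
Any observational law is compatible with any $\tau$, as one sees by putting $Y(a)=Y+(a-A)\tau(X)$. We test
$$H_0:\ \tau\text{ is constant}.$$

### 2.2 Working model and information measures

The analyst has working versions $\tilde F_s,\tilde\pi_a,\tilde\mu_a,\tilde\sigma_a^2$, with $\tilde\pi_a(\cdot,1)=\pi_a(\cdot,1)$. They need not be correct. We treat them as nonrandom, so fits from a separate sample are handled by conditioning. The functions $|\tilde\mu_a|$, $1/\tilde\pi_a$, $\tilde\sigma_a^2$ and $1/\tilde\sigma_a^2$ are uniformly bounded. With $\tilde\Delta=\tilde\mu_1-\tilde\mu_0$, define
$$\omega=\Big(\frac{\tilde\sigma_1^2}{\tilde\pi_1}+\frac{\tilde\sigma_0^2}{\tilde\pi_0}\Big)^{-1},\qquad \nu_s(dx)=\omega(x,s)\tilde F_s(dx),\qquad D=\tilde\Delta+\frac{2A-1}{\tilde\pi_A}(Y-\tilde\mu_A).$$
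Randomization gives $E[D\mid X,S=1]=\tau(X)$. Under a correct working model, $\omega=1/\mathrm{var}(D\mid X,S)$, so $\nu_s$ measures the information about the treatment contrast carried by one patient.

Norms and inner products without a subscript are those of the relevant $L^2(\nu_s)$. Kernels are identified with integral operators on these spaces, with operator norm $\|\cdot\|_{\rm op}$ and Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$.

### 2.3 Safe tests

**Assumption 2 (Regular trial).** The density $r_1=dF_1/d\tilde F_1$ and $E[Y^4\mid A,X,S=1]$ are uniformly bounded.

**Definition 1.** A sequence of tests is *safe* if $\limsup P(\text{reject})\le\alpha$ along every sequence of laws satisfying $H_0$ and Assumption 2, with no restriction on the observational law. Its *guaranteed power* over a class of sequences of alternatives is the infimum of $\liminf P(\text{reject})$ over that class.

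To describe power, let $r_0=dF_0/d\tilde F_0$ and $\bar\tau=E[\omega\tau\mid S=1]/E[\omega\mid S=1]$. The signals in the two sources are
$$h=r_1(\tau-\bar\tau),\qquad g=\tau+\lambda+b,\qquad b=\sum_{a=0}^1(2a-1)\Big(\frac{r_0\pi_a}{\tilde\pi_a}-1\Big)(\mu_a-\tilde\mu_a),$$
where $b$ is evaluated at $S=0$. Note that $\int h\,d\nu_1=0$. The function $b$ is the usual product of nuisance errors, and it acts as additional confounding.

## 3 Efficiency theory for safe tests

### 3.1 The power bound

For functions $(\tau,g)$, consider the submodel in which $(X,A)$ follows the working law and
$$Y=(A-e^*)\{S\tau(X)+(1-S)g(X)\}+\tilde\sigma_A\epsilon,\qquad e^*=\frac{\tilde\pi_1/\tilde\sigma_1^2}{\tilde\pi_1/\tilde\sigma_1^2+\tilde\pi_0/\tilde\sigma_0^2},\tag{1}$$
with an independent standard normal $\epsilon$. Its HTE is $\tau$ and its confounding function is $g-\tau$.

For a random pair $(\tau,g)$, let $\Sigma_{11}$, $\Sigma_{10}$ and $\Sigma_{00}$ have kernels $E\tau(x)\tau(y)$, $E\tau(x)g(y)$ and $Eg(x)g(y)$. Define
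$$U(\Sigma)=n\,\mathrm{tr}\{\Sigma_{10}(\Sigma_{00}+m^{-1}I)^{-1}\Sigma_{10}^*\}+\frac{n^2}{2}\,\mathrm{tr}(\Sigma_{11}^2).\tag{2}$$

**Theorem 1 (Power bound).** Draw $(\tau,g)$ in (1) from a centered Gaussian prior of finite rank. Suppose that
$$n\|\Sigma_{11}\|_{\rm op}\to0,\quad \sup_x\Sigma_{11}(x,x)\to0,\quad \sup_x\Sigma_{00}(x,x)=O(1),\quad\limsup U(\Sigma)\le u^2<\infty.$$
Then the prior-average power of every safe test is at most $\Phi(u-z_\alpha)+o(1)$.

The second term of (2) is what the trial provides alone. The first is $n$ times the part of the variance of $\tau$ that the observational study can predict. No overlap between the two covariate laws is assumed.

### 3.2 The integrative test

Choose a bounded symmetric kernel $V$ for pairs of trial patients, a bounded kernel $W$ for mixed pairs, a sequence $\eta_n\to0$, and a constant $\epsilon_0>0$. The observational study enters only through the prediction
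$$G(x)=\int W(x,y)\tilde\Delta(y,0)\,\nu_0(dy)+\frac1m\sum_{j\in\mathcal B}W(x,X_j)\,\omega_j\,(D_j-\tilde\Delta_j),$$
which satisfies $EG=Wg$. To stop a few trial patients from dominating, we rescale it:
$$\ell(G)=n\int\frac{|G|^3}{1+|G|}\,d\nu_1,\qquad G^*=\min\big[1,\{\eta_n/\ell(G)\}^{1/2}\big]\,G.$$
Let $\bar D$ and $\bar G$ be the $\omega$-weighted trial averages of $D_i$ and $G^*(X_i)$, and let $\hat R_i=\omega_i(D_i-\bar D)$. The statistic is
$$Q=\sum_{i\in\mathcal A}\{G^*(X_i)-\bar G\}\hat R_i+\sum_{i<j\in\mathcal A}V(X_i,X_j)\hat R_i\hat R_j.\tag{3}$$
Let $\hat\Omega$ be the sum of the squares of all summands in (3). The *integrative test* rejects when $Q>z_\alpha\max(\hat\Omega^{1/2},\epsilon_0)$.

The approximate mean and variance of $Q$ are
$$M=n\langle h,Wg\rangle+\frac{n^2}2\langle h,Vh\rangle,\qquad \Omega=n\|Wg\|^2+\frac nm\|W\|_{\rm HS}^2+\frac{n^2}2\|V\|_{\rm HS}^2.$$
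If $2M-\Omega\ge u^2$, then $M/\Omega^{1/2}\ge u$. The next result shows that the functional (2) also determines the kernels.

**Proposition 1 (Least favorable covariance).** Let $\mathcal K$ be a compact set of pairs $(h,g)$ in a finite-dimensional space. Let $\Sigma$ minimize $U$ over the second moments of probability measures on $\mathcal K$. Then the kernels
$$V=\Sigma_{11},\qquad W=\Sigma_{10}(\Sigma_{00}+m^{-1}I)^{-1}$$
satisfy $2M-\Omega\ge U(\Sigma)$ at every point of $\mathcal K$.

## 4 Asymptotic properties

### 4.1 Robustness of the level to arbitrary observational data

**Condition 1.** $\|V\|_\infty\to0$, $n\|V\|_{\rm op}\to0$, and $\sup_x n^2\int V(x,y)^2\nu_1(dy)=O(1)$.

**Theorem 2 (Validity).** Under $H_0$, Assumption 2 and Condition 1,
$$\limsup_{n}\ \sup_{\text{observational data}}P(\text{reject}\mid\text{observational data})\le\alpha.$$
In particular, the integrative test is safe.

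The supremum is over all data sets. The level therefore survives confounding, measurement error and failure of transportability. None of the fitted nuisance functions has to be consistent.

### 4.2 Local power

**Condition 2.** $(n/m)\|W\|_{\rm op}^2\to0$ and $n^{-1/2}+\|W\|_\infty/m=o(\eta_n)$. Both $\sup_x\int W(x,y)^2\nu_0(dy)$ and $\sup_y\int W(x,y)^2\nu_1(dx)$ are $O(m/n)$.

**Condition 3.** In both sources, $E[Y^4\mid A,X,S]$ is uniformly bounded, $\|r_s-1\|_\infty\to0$, and the errors of $\tilde\pi_a$, $\tilde\mu_a$ and $\tilde\sigma_a^2$ tend to zero in $L^2(\nu_s)$.

**Condition 4.** $\|h\|\to0$ and $n^3\|Vh\|^2+(n^2/m)\|W^*h\|^2\to0$. In addition, either $n\|Wg\|^2=o(\eta_n)$ or $n^2\int(Wg)^4d\nu_1=O(1)$.

**Theorem 3 (Power).** Suppose Conditions 1–4 hold, $\liminf(2M-\Omega)\ge u^2>0$, and $\epsilon_0\le\min\{u/2,u^2/(4z_\alpha)\}$. Then the integrative test has power at least $\Phi(u-z_\alpha)-o(1)$.

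Conditions 1, 2 and 4 say that no single patient or direction dominates. We verify them in each application below. Condition 3 asks for consistency without a rate.

## 5 Efficiency gain from the observational study

### 5.1 Smooth heterogeneity

Let $X$ take values in the torus $[0,1]^d$, and let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ refer to Lebesgue measure. Suppose each $\nu_s$ has a density $\nu_s(x)$ that converges uniformly to a positive continuous function. In terms of Fourier coefficients, let
$$\mathcal S(\gamma,L)=\Big\{\tau:\sum_{k\in\mathbb Z^d}|k|^{2\gamma}|\tau_k|^2\le L^2\Big\},\qquad\gamma>0.$$
Define the local and overall effective information by
$$N(x)^2=n^2\nu_1(x)^2+2nm\,\nu_1(x)\nu_0(x),\qquad N_*^{-2}=\int N(x)^{-2}dx.\tag{4}$$
For a separation $\rho=\rho_n$, and with $\mathrm{vol}_d$ the volume of the unit ball, put
$$J=\Big\{\frac{(4\gamma+d)L^2}{d\rho^2}\Big\}^{1/(2\gamma)},\qquad p=\mathrm{vol}_d\,J^d,\qquad u_n^2=\frac{2\gamma+d}{4\gamma+d}\,\frac{N_*^2\rho^4}{p}.\tag{5}$$

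**Assumption 3 (Working space for the confounding function).** $\mathcal E_n$ is a linear space of dimension $q=o(n^2\rho^4)$ that contains the constants. Its Lebesgue projection kernel satisfies $\Pi(x,x)\lesssim q$.

The alternatives are the sequences of laws that satisfy Condition 3 and
$$\tau\in\mathcal S(\gamma,L),\qquad\inf_{c\in\mathbb R}\|\tau-c\|_2\ge\rho,\qquad\|\lambda-\Pi\lambda\|_2+\|b\|_2=o(\rho).\tag{6}$$
The confounding need not be small. When $n\rho^2\to\infty$, any fixed linear model for $\lambda$ with bounded predictors qualifies.

**Theorem 4 (Exact efficiency gain).** Suppose $u_n\to u\in(0,\infty)$.

(i) Under Assumption 3, a safe integrative test has guaranteed power at least $\Phi(u-z_\alpha)$ over (6).

(ii) No safe test has guaranteed power above $\Phi(u-z_\alpha)$. This holds already over the laws (1) with $\lambda=0$ that satisfy (6) and Condition 3 with $\tilde\mu_a=0$.

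Both parts also hold for the trial alone, with $m=0$ in (4) and without Assumption 3 or any condition on $\lambda$ and $b$.

If $\nu_0=\nu_1$, the observational study multiplies $N_*$ by $(1+2m/n)^{1/2}$. The two studies together are then worth a trial of size $(n^2+2nm)^{1/2}$. For scale, the sample sizes $n=319$ and $m=15166$ in the application of Yang et al. (2020) give about $3100$ in this asymptotic formula.

The gain stops when the part of $\tau$ that confounding can cancel becomes the hardest to detect. The next result gives the rate for all $(n,m)$.

**Corollary 1 (Detection rate).** Let $\lambda$ range over the functions in $\mathcal S(\gamma',L)$ of the first $d'$ covariates, where $\gamma'\ge\gamma$ and $1\le d'\le d$. Alternatively, let it range over a fixed finite-dimensional space of bounded functions, and set $d'=0$. Put
$$\rho_n^*=\max\big\{(n^2+nm)^{-\gamma/(4\gamma+d)},\ n^{-2\gamma'/(4\gamma'+d')}\big\},$$
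and replace the last requirement in (6) by $\|b\|_2=O(\rho_n^*)$. If $\rho/\rho_n^*\to\infty$, safe tests achieve guaranteed power arbitrarily close to one. If $\rho/\rho_n^*\to0$, no safe test has guaranteed power above $\alpha$.

The rate therefore improves when $m\gg n$ and the confounding function is smoother than the HTE or omits a covariate. With a linear confounding model and $m\gtrsim n^{1+d/(2\gamma)}$, it is $n^{-1/2}$, the rate for an average effect.

### 5.2 Confounding larger than the heterogeneity

The confounding function need not be simpler than the HTE. It is enough that it does not cancel it. Let $\nu_0=\nu_1$ on an arbitrary covariate space. In this subsection, $\Pi$ projects in $L^2(\nu_1)$ onto the span of $p\to\infty$ linearly independent centered effect modifiers, and $\Pi(x,x)\le C_1p$. Consider the alternatives that satisfy Condition 3 and
$$\rho\le\|\Pi h\|\le\|h\|\le2\rho,\quad\langle h,\Pi g\rangle\ge c,\quad\|\Pi g\|\le B,\quad\int(\Pi g)^4d\nu_1\le4C_1B^4.\tag{7}$$

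**Theorem 5 (Large confounding).** Suppose $\rho\le B$, $c\ge0$, $\limsup c/(\rho B)<1$, $B^2\log(nmp)\to0$, and
$$\frac{nc^2}{B^2+p/m}+\frac{n^2\rho^4}{2p}\to u^2\in(0,\infty).\tag{8}$$
Then a safe integrative test has guaranteed power at least $\Phi(u-z_\alpha)$ over (7). No safe test does better, even over the laws (1) in this class, with $\tilde\mu_a=0$.

The ratio $B/\rho$ may diverge. Write $\vartheta=c/(\rho B)$ for the correlation between the causal and observed contrasts at the boundary of (7). When $m\gtrsim p/B^2$, a trial of order $(\vartheta\rho)^{-2}$ suffices, compared with $p^{1/2}\rho^{-2}$ for the trial alone. Any correlation $\vartheta\gg p^{-1/4}$ thus reduces the order of the trial size.

**Remark 1.** Some restriction on $\lambda$ is necessary for a gain in power, because $\lambda=-\tau$ erases the observational signal. As a guard, one can run the trial-only test at level $\alpha-\epsilon$ and the integrative test at level $\epsilon$, and reject if either does. This is safe and keeps the rate in Corollary 1. Our kernels use the parameters of the alternative class, and we do not treat adaptation to them.

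## 6 Proofs of the main results

We use the Efron–Stein, Rosenthal and Gaussian concentration inequalities (Boucheron et al., 2013). We also use the martingale central limit theorem: a square-integrable martingale difference array has an asymptotically standard normal sum if it satisfies Lindeberg's condition and its conditional variances sum to $1+o_P(1)$ (Hall and Heyde, 1980, Section 3.2). We pass to subsequences freely.

### 6.1 Proof of Theorem 1

#### 6.1.1 A confounded null hypothesis

Expand $\tau=\varphi_1^\top\theta_1$ and $g=\varphi_0^\top\theta_0$, where $\varphi_s$ is an orthonormal basis in $L^2(\nu_s)$ of the support of the corresponding marginal prior. Identify the covariance operators with matrices. After division by $\tilde\sigma_A$, model (1) reads
$$y_s=Z_s\theta_s+\epsilon_s,\qquad s=0,1.$$
The rows $z=(A-e^*)\varphi_s(X)/\tilde\sigma_A$ of $Z_s$ are i.i.d. They satisfy $Ezz^\top=I$, because $E[(A-e^*)^2/\tilde\sigma_A^2\mid X,S]=\omega$. Trial rows satisfy $z^\top\Sigma_{11}z\le\delta$ for some $\delta\to0$.

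For the null, keep the same prior mixture of observational laws. Independently, generate the trial outcomes as $y_{1i}=(1+z_i^\top\Sigma_{11}z_i)^{1/2}\epsilon_i$. This trial law has $\tau=0$ and satisfies Assumption 2. A safe test therefore rejects under the null mixture with probability at most $\alpha+o(1)$.

Both mixtures give the same law to $(Z_0,y_0,Z_1)$. Let $\hat\theta=E[\theta_1\mid Z_0,y_0]$ under the alternative, and let $\Gamma=\mathrm{cov}(\hat\theta\mid Z_0)\preceq\Sigma_{11}$. Write $Z_1\Sigma_{11}Z_1^\top=\Lambda+O$, where $\Lambda$ is the diagonal part. The two conditional laws of $y_1$ are
$$\mathcal N(0,\,I+\Lambda)\quad\text{and}\quad\mathcal N\big(Z_1\hat\theta,\ I+\Lambda+O-Z_1\Gamma Z_1^\top\big).\tag{9}$$

#### 6.1.2 The covariance and the mean

We have $E\|O\|_{\rm HS}^2=n(n-1)\,\mathrm{tr}\,\Sigma_{11}^2$. Let $z,z'$ be independent trial rows. Grouping terms by repeated indices, both $\mathrm{var}\|O\|_{\rm HS}^2$ and $E\,\mathrm{tr}\,O^4$ are at most a constant times
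$$n^4\,\mathrm{tr}\,\Sigma_{11}^4+n^3E(z^\top\Sigma_{11}^2z)^2+n^2E(z^\top\Sigma_{11}z')^4\le n^2\,\mathrm{tr}(\Sigma_{11}^2)\,(n\|\Sigma_{11}\|_{\rm op}+\delta)^2\to0.$$
Hence
$$\|O\|_{\rm HS}^2=n^2\,\mathrm{tr}\,\Sigma_{11}^2+o_P(1),\qquad\|Z_1\Sigma_{11}Z_1^\top\|_{\rm op}=o_P(1).\tag{10}$$

Next put $T=\Sigma_{10}\Sigma_{00}^{-1/2}$, $w_j=\Sigma_{00}^{1/2}z_j$ for $j\in\mathcal B$, and $\mathcal I=\sum_jw_jw_j^\top$. Then $TT^\top\preceq\Sigma_{11}$, $|w_j|\le C$, and
$$\Gamma=T\{I-(I+\mathcal I)^{-1}\}T^\top.$$
Matrix inversion is convex and $E\mathcal I=m\Sigma_{00}$. So $\gamma_n=nE\,\mathrm{tr}\,\Gamma$ is at most the first term of (2).

By the Sherman–Morrison formula, deleting observation $j$ lowers $\mathrm{tr}\,\Gamma$ by
$$d_j=\{1+w_j^\top(I+\mathcal I-w_jw_j^\top)^{-1}w_j\}\,|T(I+\mathcal I)^{-1}w_j|^2.$$
Thus $0\le d_j\le C\|\Sigma_{11}\|_{\rm op}$ and
$$\sum_jd_j\le C\,\mathrm{tr}\{T(I+\mathcal I)^{-2}\mathcal I\,T^\top\}\le C\,\mathrm{tr}\,\Gamma.$$
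The Efron–Stein inequality gives $\mathrm{var}(n\,\mathrm{tr}\,\Gamma)\le n^2E\sum_jd_j^2\le Cn\|\Sigma_{11}\|_{\rm op}\gamma_n\to0$.

Given $Z_0$, the quantity $\mathrm{tr}(Z_1\Gamma Z_1^\top)$ is a sum of i.i.d. terms in $[0,\delta]$ with total mean $n\,\mathrm{tr}\,\Gamma$. It therefore equals $\gamma_n+o_P(1)$. By (10) and $\Gamma\preceq\Sigma_{11}$, it follows that $\|Z_1\Gamma Z_1^\top\|_{\rm HS}=o_P(1)$. Given the designs, $Z_1\hat\theta$ is centered normal with covariance $Z_1\Gamma Z_1^\top$, so
$$|Z_1\hat\theta|^2=\gamma_n+o_P(1).\tag{11}$$

#### 6.1.3 The likelihood ratio

Multiply $y_1$ by $(I+\Lambda)^{-1/2}$ and rotate. The laws (9) become $\mathcal N(0,I)$ and $\mathcal N(a,I+\mathrm{diag}(e))$. By (10) and (11), $\max_i|e_i|=o_P(1)$. Along a subsequence, $|a|^2+|e|^2/2$ converges in probability to a constant $v^2\le u^2$. Under the null, the log likelihood ratio is
$$\log\mathcal L=\sum_i\Big\{a_iy_i+\frac{e_i}2(y_i^2-1)\Big\}-\frac{v^2}2+o_P(1).$$
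Its conditional characteristic function shows that it converges to $\mathcal N(-v^2/2,v^2)$. The limit of $\mathcal L$ has mean one, so $\mathcal L$ is uniformly integrable.

For every $k>0$, the average power is at most $k\alpha+E_0(\mathcal L-k)_+ +o(1)$. With $k=\exp(vz_\alpha-v^2/2)$, this tends to $\Phi(v-z_\alpha)\le\Phi(u-z_\alpha)$. ∎

### 6.2 Proof of Proposition 1

The quantity $2M-\Omega$ is the value at $\Sigma'=(h,g)^{\otimes2}$ of the affine function
$$\Psi_{V,W}(\Sigma')=2n\,\mathrm{tr}(W^*\Sigma'_{10})-n\,\mathrm{tr}\{W(\Sigma'_{00}+m^{-1}I)W^*\}+n^2\,\mathrm{tr}(V\Sigma'_{11})-\frac{n^2}2\,\mathrm{tr}\,V^2.$$
Completing squares gives $\Psi_{V,W}\le U$, with equality at $\Sigma$ for the stated kernels. So $\Psi_{V,W}$ is the tangent of the differentiable function $U$ at $\Sigma$. Since $\Sigma$ minimizes $U$ over a convex set, $\Psi_{V,W}(\Sigma')\ge\Psi_{V,W}(\Sigma)=U(\Sigma)$ on that set. ∎

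### 6.3 Proofs of Theorems 2 and 3

#### 6.3.1 Preliminaries

Let $R=\omega(D-\bar\tau)$ in the trial and $R=\omega(D-\tilde\Delta)$ in the observational study. Define $v_s$ by $E[\phi(X)R^2\mid S=s]=\int\phi v_s\,d\nu_s$. In the trial, $E[\phi(X)R]=\langle\phi,h\rangle$. Assumption 2 gives $E|\phi(X)R^k|\lesssim\int|\phi|\,d\nu_1$ for $k\le4$. Under Condition 3, the same bound holds in the observational study and $\|v_0-1\|\to0$. If also $\|h\|\to0$, then $\|v_1-1\|\to0$.

The function $\psi(x)=|x|^3/(1+|x|)$ is convex, with $\psi(2x)\le8\psi(x)$ and $\psi(tx)\le t^2\psi(x)$ for $t\in[0,1]$. Hence $\ell(G^*)\le\eta_n$ and $\ell(f+f')\lesssim\ell(f)+\ell(f')$.

The next lemma conditions on the observational data. Its normal limit follows the martingale method of Hall (1984).

**Lemma 1.** Suppose Assumption 2 and Condition 1 hold, and let $G^*$ be any deterministic sequence with $\ell(G^*)\to0$. Put $G_c=G^*-E[\omega G^*]/E[\omega]$, with expectations taken in the trial, and
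$$M_G=n\langle h,G^*\rangle+\frac{n^2}2\langle h,Vh\rangle,\qquad\Omega_G=n\int G_c^2v_1\,d\nu_1+\frac{n^2}2\iint V(x,y)^2v_1(x)v_1(y)\,d\nu_1d\nu_1.$$

(a) We have $\hat\Omega^{1/2}=\Omega_G^{1/2}+o_P(1)$ and
$$Q=M_G+\Xi+O_P(n^{3/2}\|Vh\|)+o_P(1),$$
where $E\Xi=0$ and $E\Xi^2\le\Omega_G$.

(b) Suppose $\liminf\Omega_G>0$. If $h=0$, or if $\|h\|\to0$ and $n\|G^*\|^2=O(1)$, then $\Xi/\Omega_G^{1/2}\to\mathcal N(0,1)$.

*Proof.* Write $V_{ij}=V(X_i,X_j)$. By Hölder's inequality $\|G^*\|\to0$, and by Jensen's inequality $\ell(G_c)\lesssim\ell(G^*)$. Splitting according to whether $|G_c|\le1$ gives
$$nE\big[(G_cR)^2\min(1,|G_cR|)\big]\lesssim\ell(G_c)\to0.\tag{12}$$

*First, we remove the estimated constant.* We have $\hat R_i=R_i-\delta\omega_i$ with $\delta=\bar D-\bar\tau=O_P(n^{-1/2})$. Since $\sum\hat R_i=0$, the first sum in (3) equals
$$\sum_iG_c(X_i)R_i-\delta\sum_iG_c(X_i)\omega_i.$$
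The last sum is centered, so its contribution is $O_P(\|G^*\|)=o_P(1)$. Hoeffding's decomposition gives
$$\sum_{i\ne j}V_{ij}\omega_iR_j=O_P(n^2\|Vh\|+n^{3/2}\|V\|_{\rm op}+1),\qquad\sum_{i\ne j}V_{ij}\omega_i\omega_j=O_P(n^2\|V\|_{\rm op}+1).$$
These enter (3) multiplied by $\delta$ and $\delta^2$, and so contribute $O_P(n^{3/2}\|Vh\|)+o_P(1)$. By the triangle inequality, replacing $(G^*-\bar G,\hat R)$ with $(G_c,R)$ changes $\hat\Omega^{1/2}$ by $O_P(\|G^*\|+n^{-1/2})$.

*Second, we prove (a).* Truncation at $|G_cR|=1$ and (12) show that $\sum_iG_c(X_i)^2R_i^2$ is within $o_P(1)$ of its mean. By Condition 1, $\sum_{i<j}V_{ij}^2R_i^2R_j^2$ has variance $O(n^{-1}+\|V\|_\infty^2)$. This proves the claim about $\hat\Omega$.

Let $\xi_i=G_c(X_i)R_i-\langle h,G^*\rangle$, let $H_{ij}$ be the degenerate Hoeffding component of $V_{ij}R_iR_j$, and put
$$\Xi=\sum_i\Big(\xi_i+\sum_{j<i}H_{ij}\Big).$$
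The linear Hoeffding component is $O_P(n^{3/2}\|Vh\|)$, and $n\langle h,Vh\rangle\to0$. This gives (a).

*Third, we prove (b).* The variance lost by centering is $O(n\|G^*\|^2\|h\|^2+n^2\|Vh\|^2)=o(1)$, so $E\Xi^2=\Omega_G+o(1)$. Regard $H$ as an operator on $L^2$ of one trial observation. The moment bounds and Condition 1 give
$$\|H\|_{\rm op}\lesssim\|V\|_{\rm op},\qquad E[H_{12}^2\mid X_1,R_1]\lesssim\frac{1+R_1^2}{n^2},\qquad n^2EH_{12}^4\lesssim\|V\|_\infty^2.$$
Let $H^{(2)}$ be the kernel of the square of this operator. The conditional variances of the martingale differences in $\Xi$ sum to
$$nE\xi_1^2+2\sum_j(n-j)(H\xi)_j+\sum_j(n-j)H^{(2)}_{jj}+2\sum_{j<k}(n-k)H^{(2)}_{jk}.$$
The three random sums have variances of order at most $n^2\|H\|_{\rm op}^2\Omega_G$, $n^{-1}$, and $n^4\|H\|_{\rm op}^2EH_{12}^2$. The total is therefore $\Omega_G\{1+o_P(1)\}$. Lindeberg's condition follows from (12) and
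$$\sum_iE\Big(\sum_{j<i}H_{ij}\Big)^4\lesssim\|V\|_\infty^2+n^{-1}\to0.$$
The martingale central limit theorem gives (b). ∎

#### 6.3.2 Proof of Theorem 2

Fix any sequence of observational data sets. Lemma 1 applies with $h=0$. Along a subsequence with $\Omega_G\to0$, we have $Q=o_P(1)$, while the threshold is at least $z_\alpha\epsilon_0$. Along a subsequence with $\Omega_G$ bounded away from zero, $Q/\hat\Omega^{1/2}\to\mathcal N(0,1)$. In both cases the limiting rejection probability is at most $\alpha$. ∎

#### 6.3.3 Proof of Theorem 3

Write $G=Wg+\bar w$, where $\bar w$ is the average of the centered functions
$$w_j=W(\cdot,X_j)R_j-E[W(\cdot,X_j)R_j],\qquad j\in\mathcal B.$$
Their covariance operator is at most $CWW^*$. Rosenthal's inequality and Condition 2 give
$$E\ell(\bar w)\le n\int E|\bar w|^3d\nu_1\lesssim n^{-1/2}+\|W\|_\infty/m.\tag{13}$$
Either option in Condition 4 gives $\ell(Wg)=o(\eta_n)$ and $n\|Wg\|^2=O(1)$. So $G^*=G$ with probability tending to one. Also $\mathrm{var}(n\langle h,\bar w\rangle)\lesssim(n^2/m)\|W^*h\|^2$, and hence $M_G=M+o_P(1)$.

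We next bound $\Omega_G$. The row and column bounds on $W$, together with $\|v_s-1\|\to0$, give
$$nE\int\bar w^2v_1\,d\nu_1\le\frac nm\|W\|_{\rm HS}^2+o(1).$$
The diagonal and off-diagonal terms of $n\int\bar w^2v_1\,d\nu_1$ have variances $O(1/m)$ and $O\{(n/m)^2\|W\|_{\rm op}^2\|W\|_{\rm HS}^2\}$. The cross term with $Wg$ has mean zero and variance $O\{n\|Wg\|^2(n/m)\|W\|_{\rm op}^2\}$. All three variances vanish. Condition 4 gives $n\int(Wg)^2|v_1-1|\,d\nu_1\to0$. Consequently,
$$n\int G^2v_1\,d\nu_1\le n\|Wg\|^2+\frac nm\|W\|_{\rm HS}^2+o_P(1),$$
and the same bound holds for $n\|G\|^2$.

Expanding the square and using $\|v_1-r_1\|\to0$ gives $\int G_c^2v_1\,d\nu_1\le\int G^2v_1\,d\nu_1+o(\|G\|^2)$. The row bound on $V$ lets us replace $v_1$ by one in the second term of $\Omega_G$. Thus $\Omega_G\le\Omega+o_P(1)$.

We may now restrict attention to sets of observational samples, with probability tending to one, on which all these errors tend to zero uniformly. Take any sequence from these sets and a subsequence with $\Omega_G\to\sigma^2<\infty$ and $M_G\to\mu\le\infty$. Then $2\mu-\sigma^2\ge u^2$.

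If $\sigma=0$, then $Q\ge u^2/2+o_P(1)$, which exceeds $z_\alpha\epsilon_0$, and the power tends to one. Otherwise Lemma 1 gives the limiting power
$$\Phi\Big(\frac{\mu-z_\alpha\max(\sigma,\epsilon_0)}{\sigma}\Big).$$
For $\sigma\ge\epsilon_0$, we have $\mu/\sigma\ge(u^2+\sigma^2)/(2\sigma)\ge u$. For $\sigma<\epsilon_0$, the numerator is positive and the argument is at least $u^2/(2\epsilon_0)-z_\alpha\ge u-z_\alpha$. ∎

### 6.4 Proof of Theorem 4

#### 6.4.1 Preliminaries

Let $K$ be the convolution operator on $L^2(dx)$ with Fourier multiplier $\kappa_k=(1-|k/J|^{2\gamma})_+$. Put
$$t=\frac{(2\gamma+d)\rho^2}{2\gamma p},\qquad\chi=N_*^2t,\qquad\beta(x)=\frac{N_*}{N(x)},\qquad\theta(x)=\frac{n\nu_1(x)}{N(x)}.$$
Since $u_n$ converges, $\rho\to0$ and $p\to\infty$. Riemann sums and (5) give
$$t\sum_k\kappa_k\sim\rho^2,\quad t\sum_k|k|^{2\gamma}\kappa_k\to L^2,\quad\frac{N_*^2t^2}2\sum_k\kappa_k^2\to u^2,\quad\chi\rho^2\to\frac{4\gamma+d}{2\gamma}u^2.\tag{14}$$
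Because $N_*^2\asymp n(n+m)$, we also have $n(n+m)t^2\asymp1/p$ and $n\rho^2\lesssim p^{1/2}$.

Along a subsequence on which $n/(n+m)$ converges, $\beta$ and $\theta$ converge uniformly to continuous functions. Moreover $\beta\asymp1$, $\int\beta^2=1$ and $0\le\theta\le1$.

For each fixed $l$, $\sup_k|\kappa_{k+l}-\kappa_k|\to0$. This has two consequences.

- Approximating $\theta$ uniformly by trigonometric polynomials shows that $\theta K-K\theta\to0$ in operator norm.
- Every Fourier coefficient of the probability density $K(x)^2/\sum_k\kappa_k^2$ tends to one, so this density is an approximate identity.

#### 6.4.2 Proof of part (i)

Let $\zeta=q/(n^2\rho^4)\to0$ and $\varepsilon=\zeta^{1/8}$. Then $q=o(p)$ and $(n\rho^2)^{-1}\le\zeta^{1/2}$. Define
$$V(x,y)=t\beta(x)K(x-y)\beta(y)+\frac{\chi}{\varepsilon n^2}\frac{\Pi(x,y)}{\nu_1(x)\nu_1(y)},\qquad W(x,y)=mt\beta(x)^2\frac{\nu_0(x)}{\nu_0(y)}[K(I-\Pi)](x,y).$$
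The factor $I-\Pi$ removes the working confounding space from the observational signal. The second term of $V$ tests that space with the trial. When $m=0$, take $W=0$, $\zeta=0$, and omit every term involving $\Pi$. Choose $\epsilon_0$ as in Theorem 3, and
$$\delta_n=\zeta^{1/4}+p^{-1/2}+\rho^2+n^{-1/2},\qquad\eta_n=\delta_n^{1/2}.$$

*Conditions on the kernels.* We have $\|K\|_\infty\lesssim p$, $\int K^2\lesssim p$ and $\|\Pi\|_\infty\lesssim q$, and both operators are contractions on $L^2(dx)$. So the kernel of $K(I-\Pi)$ is $O(p)$, and its rows and columns have squared $L^2$ norm $O(p)$. This gives
$$\|V\|_\infty+\|W\|_\infty/m\lesssim\rho^2,\qquad n\|V\|_{\rm op}\lesssim p^{-1/2}+\zeta^{3/8},\qquad(n/m)\|W\|_{\rm op}^2\lesssim1/p,$$
as well as the row and column bounds in Conditions 1 and 2. The test is therefore safe by Theorem 2.

*The mean.* Take a sequence of alternatives. Put $f=\tau-\bar\tau$ and $a_n=\|f\|_2^2/\rho^2\ge1$. By Condition 3 and (6), both $\|h-f\|_2$ and $\|(I-\Pi)(g-h)\|_2$ are $o(\|f\|_2)$. The identities $n\beta\nu_1=N_*\theta$ and $2nm\beta^2\nu_1\nu_0=N_*^2(1-\theta^2)$ give
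$$\frac{2M}\chi=\langle\theta h,K\theta h\rangle_2+\langle(1-\theta^2)h,K(I-\Pi)g\rangle_2+\varepsilon^{-1}\|\Pi h\|_2^2.$$
Since $\theta$ and $K$ asymptotically commute,
$$\frac{2M}\chi\ge\langle h,Kh\rangle_2-\|h\|_2\|\Pi h\|_2+\varepsilon^{-1}\|\Pi h\|_2^2-o(\|f\|_2^2)\ge\langle f,Kf\rangle_2-o(\|f\|_2^2).$$
Because $\kappa_k\ge1-|k/J|^{2\gamma}$,
$$\langle f,Kf\rangle_2\ge\|f\|_2^2-L^2J^{-2\gamma}\ge\frac{4\gamma}{4\gamma+d}\,a_n\rho^2.$$
By (14),
$$M\ge\{u^2-o(1)\}a_n.\tag{15}$$

*The variance.* The second term of $V$ has squared Hilbert–Schmidt norm $O(\zeta^{3/4}/n^2)$. The operator $K\Pi$ has squared Hilbert–Schmidt norm at most $q=o(p)$ on $L^2(dx)$. Both are negligible. The approximate identity and (14) then give
$$\frac nm\|W\|_{\rm HS}^2+\frac{n^2}2\|V\|_{\rm HS}^2=\frac{t^2}2\sum_k\kappa_k^2\int(2nm\nu_1\nu_0+n^2\nu_1^2)\beta^4\,dx+o(1)\to u^2,\tag{16}$$
because the integral equals $N_*^2$. Using $mt\lesssim\chi/n$, we also obtain
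$$n\|Wg\|^2\lesssim\frac{a_n}{n\rho^2},\qquad n^3\|Vh\|^2\lesssim a_n\Big(\frac{n\rho^2}p+\frac1{\varepsilon^2n\rho^2}\Big),\qquad\frac{n^2}m\|W^*h\|^2\lesssim a_n\frac{n\rho^2}p.\tag{17}$$
Each bound in (17) is $O(\delta_na_n)$.

*Conclusion.* If $a_n$ is bounded, Condition 4 holds, and (15)–(17) give $\liminf(2M-\Omega)\ge u^2$. Theorem 3 applies.

Suppose instead that $a_n\to\infty$. By (13) and (17), $E\ell(G)=O(\delta_na_n)$. So with probability tending to one, $G^*=\hat tG$ with $a_n^{-1/2}\le\hat t\le1$. Since $V$ is positive semidefinite,
$$M_G\ge\hat t\,\{M+o_P(a_n^{1/2})\}\ge u^2a_n^{1/2}/2$$
with probability tending to one. Also $nE\|G\|^2=O(1+\delta_na_n)$. Lemma 1(a) then shows that $Q-M_G$ and $\hat\Omega^{1/2}$ are $o_P(a_n^{1/2})$, so the power tends to one. ∎

#### 6.4.3 Proof of part (ii)

Fix a small $\epsilon>0$. Choose a trigonometric polynomial $\beta^\circ$ with $\int(\beta^\circ)^2=1$ and, eventually along the subsequence, $\|\beta^\circ-\beta\|_\infty\le\epsilon$. Define $t',\kappa',K'$ as above, with $(\rho,L)$ replaced by $((1+\epsilon)\rho,(1-\epsilon)L)$. Let $\tau=g$ be the centered Gaussian process with covariance
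$$t'\beta^\circ(x)K'(x-y)\beta^\circ(y).$$
As in (14),
$$E\inf_c\|\tau-c\|_2^2\sim(1+\epsilon)^2\rho^2,\qquad E\sum_k|k|^{2\gamma}|\tau_k|^2=t'\sum_{k,l}|k+l|^{2\gamma}\kappa'_k|\beta_l^\circ|^2\to(1-\epsilon)^2L^2.$$
Both quantities are nonnegative Gaussian quadratic forms whose largest eigenvalue is $O(1/p)$ times their mean, so both concentrate. A union bound on a grid of size polynomial in $J$ gives $\|\tau\|_\infty=O_P\{\rho(\log J)^{1/2}\}=o_P(1)$. With prior probability tending to one, the law (1) therefore satisfies (6) and Condition 3, with $\lambda=b=0$.

The hypotheses of Theorem 1 hold because $n\|\Sigma_{11}\|_{\rm op}\lesssim nt\to0$ and $\Sigma_{11}(x,x)\lesssim\rho^2$. The calculation in (16) gives
$$U(\Sigma)\le nm\|\Sigma_{10}\|_{\rm HS}^2+\frac{n^2}2\|\Sigma_{11}\|_{\rm HS}^2=u^2\{1+O(\epsilon)\}+o(1).$$
Some sequence of alternatives thus has power at most $\Phi[u\{1+O(\epsilon)\}-z_\alpha]+o(1)$. Let $\epsilon\downarrow0$. For the trial alone, use the same $\tau$ with $g=0$. ∎

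### 6.5 Proof of Corollary 1

For the upper bound, choose $\rho'$ with $\rho_n^*\ll\rho'\ll\rho$. If $\rho'\ge n^{-2\gamma/(4\gamma+d)}$, use the trial-only test of Theorem 4.

Otherwise, keep $m'=\lceil(\rho')^{-(4\gamma+d)/\gamma}/n\rceil$ observational patients. Eventually $n\le m'\le m$. For $d'\ge1$, let $\mathcal E_n$ consist of the trigonometric polynomials of degree $J'$ in the first $d'$ covariates, where
$$(J')^{-\gamma'}=o(\rho'),\qquad(J')^{d'}=o\{n^2(\rho')^4\}.$$
Such a $J'$ exists because $n^2(\rho')^{4+d'/\gamma'}\to\infty$. For $d'=0$, use the given space together with the constants. Theorem 4(i), at a separation of order $\rho'$, gives power $\Phi(u-z_\alpha)$ for any prescribed $u$.

For the lower bound, pass to a subsequence on which one term of $\rho_n^*$ is the larger. The alternatives then include those at any fixed multiple of that term, however small.

- For the first term, apply Theorem 4(ii), which does not use Assumption 3, and let $u\downarrow0$.
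- For the second term with $d'\ge1$, use the prior of Section 6.4.3 in $d'$ covariates, with smoothness $\gamma'$, $\beta^\circ=1$ and $\lambda=-\tau$. Then $g=0$, and $U(\Sigma)\lesssim n^2\varrho^{4+d'/\gamma'}$ at separation $\varrho$. Apply Theorem 1.
- For $d'=0$, compare $\tau=g=\sqrt2\rho\cos(2\pi x_1)$ in (1) with the null that has $\tau=0$ and the same $g$. The Kullback–Leibler divergence is $O(n\rho^2)\to0$. ∎

### 6.6 Proof of Theorem 5

For attainment, take
$$V=\frac{\rho^2}p\Pi,\qquad W=w\Pi,\qquad w=\frac c{B^2+p/m},\qquad\eta_n=(n^{-1/2}+c)^{1/2},$$
and $\epsilon_0$ as in Theorem 3. By (8), $n\rho^2\lesssim p^{1/2}$, $nw^2B^2\lesssim1$ and $nw^2/m\lesssim1/p$. Also $wp/m\le c\to0$. These bounds and $\Pi(x,x)\le C_1p$ give Conditions 1 and 2. On (7), they also give
$$n^3\|Vh\|^2+\frac{n^2}m\|W^*h\|^2\lesssim\frac{n\rho^2}p\to0,\qquad n^2\int(Wg)^4d\nu_1\lesssim1,$$
so Condition 4 holds. Finally,
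$$2M-\Omega\ge2nwc-nw^2(B^2+p/m)+\frac{n^2\rho^4}{2p}\to u^2.$$
Theorems 2 and 3 apply.

For the bound, fix a small $\epsilon>0$. In an orthonormal basis of the range of $\Pi$, give $(\tau,g)$ i.i.d. centered Gaussian coefficient pairs with variances $(1+\epsilon)^2\rho^2/p$ and $(1-\epsilon)^2B^2/p$. Let their covariance be $c'/p$, where $c'=c+\rho Bp^{-3/8}$. This is a valid covariance matrix because $\limsup c/(\rho B)<1$.

Since $n(c'-c)^2/B^2=n\rho^2p^{-3/4}\to0$, we have $U(\Sigma)=u^2\{1+O(\epsilon)\}+o(1)$. The other hypotheses of Theorem 1 follow from $n\rho^2/p\to0$ and $\Pi(x,x)\le C_1p$.

The prior satisfies (7) with probability tending to one. The two $L^2$ norms concentrate, and $\langle\tau,g\rangle=c'+O_P(\rho Bp^{-1/2})$. Moreover $E\int g^4d\nu_1\le3C_1B^4$. The $L^4$ norm of $g$ is Lipschitz in the standardized coefficients with constant $O(Bp^{-1/4})$, so it concentrates too.

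To meet the moment bound in Condition 3, clip $\tau$ and $g$ to $[-1,1]$. At each $x$, either function is clipped with probability at most $2\exp\{-1/(2C_1B^2)\}$, which is smaller than every power of $1/(nmp)$. With probability tending to one, no sampled outcome changes. The relative $L^2$ changes in $\tau$ and $g$ are smaller than every power of $1/p$, so (7) is preserved. The bound of Theorem 1 therefore applies to the clipped prior. Letting $\epsilon\downarrow0$ completes the proof. ∎
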